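\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\FF}{\mathcal F}
\newcommand{\I}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\title{Weighted projection estimators for the spectral tail process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We embed the projection estimator of Drees, Jan{\ss}en and Neblung for the spectral tail process into a family of weighted estimators. For the whole family we prove uniform asymptotic normality, with estimated index of regular variation, over classes of unbounded functions of the entire path. For the original estimator, several conditions of the known theorem turn out to be unnecessary. One member of the family has an asymptotic covariance that never exceeds that of the forward, the backward or the projection estimator, and it attains a local asymptotic efficiency bound.
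\end{abstract}

\section{Introduction}

The damage caused by a flood or a market crash depends on the course of the whole extreme episode as well as on its peak. For heavy tailed observations, such episodes are described by the tail process. A stationary $\R^d$-valued time series $(X_t)_{t\in\Z}$ is regularly varying with index $\alpha>0$ if, as $u\to\infty$, the finite dimensional distributions (fidis) of $(X_t/u)_{t\in\Z}$ given $\|X_0\|>u$ converge to those of a process $Y$ with $P\{\|Y_0\|>y\}=y^{-\alpha}$, $y\ge1$. The \emph{spectral tail process} $\Theta=Y/\|Y_0\|$ is then independent of $\|Y_0\|$; see \cite{BS}. We want to estimate its distribution $\mu$, and write $\mu(f)=Ef(\Theta)$.

The \emph{forward estimator} is the empirical distribution of $(X_{t+h}/\|X_t\|)_h$ over the times $t$ at which $\|X_t\|$ exceeds a threshold $u_n$. It was analyzed in \cite{DSW,DDSW}, together with a \emph{backward estimator} of $P\{\Theta_i\in A\}$ derived from the time change formula.

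Drees, Jan{\ss}en and Neblung \cite{DJN}, cited as DJN below, exploited the full symmetry that stationarity imposes on $\mu$. Let $\ell_\alpha$ be the space of sequences with $\|x\|_\alpha^\alpha=\sum_{t\in\Z}\|x_t\|^\alpha<\infty$, with its usual topology. For $x\ne0$, and $a>0$ such that $\sum_t\|x_t\|^a<\infty$, put
\[
M(x)=\sup_t\|x_t\|,\quad z_h=\frac{\|x_h\|}{M(x)},\quad q_h^a=\frac{z_h^a}{\sum_t z_t^a},\quad
x^{(h)}=\frac{(x_{t+h})_{t\in\Z}}{\|x_h\|},\quad \xi_x^a=\sum_h q_h^a\,\delta_{x^{(h)}} .
\]
If $\Theta\in\ell_\alpha$ a.s., then $\mu$ is invariant under the RS-transform \cite[Theorem 2.4]{J}, that is,
\begin{equation}\label{eq:RS}
\mu(f)=E\,\xi^\alpha_\Theta(f)\qquad\text{for all measurable } f\ge0 .
\end{equation}
Let $W_{n,t}=(X_{t+h}/u_n)_{|h|\le s_n}$, $1\le t\le n$, be the observed windows, padded with zeros. The \emph{projection estimator} of DJN is the average of $\xi^a_{W_{n,t}}$ over all $t$ with $\|X_t\|>u_n$, where $a$ is the Hill estimator. Their main result, Theorem 2.3, states its asymptotic normality uniformly over events $\{\theta_i\in A\}$, where the lag $i$ is fixed and $A$ runs through a finite dimensional monotone family; see also \cite{N}. Their Example 2.4 shows that none of the three estimators always has the smallest asymptotic variance.

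The measure $\xi_x^a$ depends only on the shape of $x$. Yet the projection estimator counts a cluster once for each of its exceedances, and this number also depends on the magnitude of the cluster. In the limit, magnitude and shape are independent, so the count adds noise. To remove it, we lower the threshold for the small members of a cluster and reduce their weight accordingly. For $c\in[0,1]$ define
\begin{equation}\label{eq:est}
\rho_c(x)=z_0\vee c,\qquad w_c^a(x)=\rho_c(x)^a\,\I{\|x_0\|>\rho_c(x)},\qquad
\hat\mu^a_{n,c}=\frac{\sum_{t=1}^n w_c^a(W_{n,t})\,\xi^a_{W_{n,t}}}{\sum_{t=1}^n w_c^a(W_{n,t})},
\end{equation}
with $w_c^a(0)=0$. The case $c=1$ is the estimator of DJN, while $w_0^a=z_0^a\I{M>1}$. For every $c$, only windows containing an exceedance of $u_n$ are used, and $\hat\mu_{n,c}^a$ is RS-invariant for the index $a$. We estimate $\alpha$ by
\[
\hat\alpha_{n,j}=\frac{\sum_{t=1}^n\omega_j(W_{n,t})}{\sum_{t=1}^n\omega_j(W_{n,t})\phi_j(W_{n,t})},\qquad j\in\{0,1\},
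\]
where
\[
\omega_1(x)=\I{\|x_0\|>1},\quad \phi_1(x)=\log^+\|x_0\|,\qquad
\omega_0(x)=\frac{\I{\|x_0\|>1}}{\#\{h:\|x_h\|>1\}},\quad \phi_0(x)=\log^+M(x).
\]
Thus $\hat\alpha_{n,1}$ is the Hill estimator, and $\hat\alpha_{n,0}$ is a sliding version of the Hill estimator of the cluster peaks. The estimator we propose is $\hat\mu_n^*=\hat\mu_{n,0}^{\hat\alpha_{n,0}}$.

Both ingredients have predecessors. Fitting a tail to cluster peaks is classical \cite{DS}. The weights for $c=0$ correspond to the change of norms formula of Buritic\'a, Mikosch and Wintenberger \cite{BMW}. They proved consistency of estimators based on disjoint blocks with large $\ell_p$-norm, also for power sum functionals such as $\xi^\alpha_x(f)$. Buritic\'a and Wintenberger \cite{BW} proved asymptotic normality of such block estimators for a single functional, with the Hill estimator plugged in. To our knowledge, the following results are new.
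\begin{itemize}
\item Theorem \ref{th:main} gives uniform asymptotic normality of all estimators \eqref{eq:est} with unknown $\alpha$, over classes of functions of the whole path that may grow with any power below $\alpha$. For $c=j=1$ it contains Theorem 2.3 of DJN and dispenses with several of its assumptions.
\item Theorem \ref{th:comp} shows that the limit processes of the forward, backward and projection estimators all equal that of $\hat\mu_n^*$ plus independent noise. The ratio of the variances can be arbitrarily large.
\item Theorem \ref{th:eff} shows that the asymptotic variance of $\hat\mu^*_n$ is a local asymptotic minimax bound when the limit model is assumed only for clusters that exceed $u_n$.
\end{itemize}

Section \ref{sec:as} contains the limit theorems, whose conditions are checked for stochastic recurrence equations in Subsection \ref{sec:sre}. Section \ref{sec:eff} treats efficiency. Proofs are collected in the Appendix. Finite sample behavior is not studied here.

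We write $B^hx=(x_{t+h})_{t\in\Z}$ and $\log^\pm y=(\pm\log y)\vee0$, and set $0/0=0$. Terms with $x_h=0$ are omitted from sums involving $x^{(h)}$ or $\log z_h$. The superscript $a$ is dropped if $a=\alpha$, and $C$ is a generic constant.

\section{Asymptotics}\label{sec:as}

Let $v_n=P\{\|X_0\|>u_n\}$ and $k_n=nv_n$, and let $\beta_l$ be the $\beta$-mixing coefficient between $(X_t)_{t\le0}$ and $(X_t)_{t>l}$. We assume
\begin{itemize}
\item[\bf(RV)] $(X_t)_{t\in\Z}$ is stationary and regularly varying with index $\alpha$.
\item[\bf(S)] $s_n\to\infty$, $k_n\to\infty$, and there are integers $l_n,r_n$ with $s_n\le l_n=o(r_n)$, $r_nv_n\to0$ and $\beta_{l_n}=o(r_n/n)$.
\end{itemize}
Cluster sizes are controlled by anticlustering conditions of the usual summation type \cite{KS}. For $g:\R^d\to[0,\infty)$, we say that AC$(g)$ holds if
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\frac1{v_n}\sum_{h=m}^{r_n}E\big[g(X_0/u_n)g(X_h/u_n)\big]=0 .
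\]
Fix $c\in[0,1]$. We need \emph{one} of the following two conditions.
\begin{itemize}
\item[\bf(D1)] $c>0$, AC$(\I{\|\cdot\|>c})$ holds, $\log s_n=O(\sqrt{k_n})$, and
\begin{equation}\label{eq:small}
\lim_{m\to\infty}\limsup_{n\to\infty}E\bigg(\frac{\sum_{m\le|h|\le s_n}\|X_h\|^\alpha\log^-(\|X_h\|/u_n)}{\sum_{|h|\le s_n}\|X_h\|^\alpha}\,\bigg|\,\|X_0\|>cu_n\bigg)=0 .
\end{equation}
\item[\bf(D2)] AC$\big((\|\cdot\|\wedge1)^p\big)$ holds for some $p\in(\alpha/2,\alpha)$.
\end{itemize}
Condition (D2) involves only bivariate distributions and covers all $c$ at once. By Fatou's lemma, either condition implies $E\sum_h(\|\Theta_h\|^\alpha\wedge1)=\sum_hP\{\|Y_h\|>1\}<\infty$. Hence $\mu$ is concentrated on $\mathbb S=\{\theta\in\ell_\alpha:\|\theta_0\|=1\}$.

Fix $\gamma\in(0,\alpha)$ and a probability vector $(\pi_i)_{i\in\Z}$ with $\pi_0>0$, and put $F(\theta)=\sum_i\pi_i\|\theta_i\|^\gamma$.
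\begin{itemize}
\item[\bf(F)] $\FF$ is a class of Borel functions on $\mathbb S$ with $|f|\le F$ such that
\begin{itemize}
\item[(i)] each $f\in\FF$ is the pointwise limit of a sequence from a fixed countable subclass;
\item[(ii)] $\int_0^1\sup_\Pi\big(\log N(\eps\|F\|_{L_2(\Pi)},\FF,L_2(\Pi))\big)^{1/2}d\eps<\infty$, where $N$ is the covering number and $\Pi$ runs through the finitely supported probability measures;
\item[(iii)] for each $\eps>0$, $\FF$ is covered by finitely many brackets $[g,g']$ with $\mu$-a.e.\ continuous Borel functions $g\le g'$ and $\mu(g'-g)<\eps$.
\end{itemize}
\end{itemize}
Part (ii) holds for every VC-subgraph class \cite[Theorem 2.6.7]{VW}.

We describe the limits in terms of the shape and the magnitude of a cluster; cf.\ \cite{PS,KS}. Let $\vartheta$ be the probability that $t\mapsto\|\Theta_t\|$ first attains its maximum at $0$, and let $Q$ be distributed as $\Theta$ given this event. Applying \eqref{eq:RS} to the indicator of this event times $\sum_h\|\theta_h\|^\alpha f(\theta^{(h)})$ gives the known formula
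\begin{equation}\label{eq:Q}
\mu(f)=\vartheta\,E\sum_h\|Q_h\|^\alpha f(Q^{(h)}).
\end{equation}
Let $R$ be independent of $Q$ with $P\{R>y\}=y^{-\alpha}$, $y\ge1$. Let $\G$ be the centered Gaussian process, indexed by the square integrable functions of $(R,Q)$, with covariance
\[
\langle\psi,\psi'\rangle=\vartheta E[\psi\psi'].
\]
The total weight of a cluster is $N_c=\sum_tw_c(RB^tQ)$. In particular,
\[
N_1=\#\{t:R\|Q_t\|>1\},\qquad N_0=\sum_t\|Q_t\|^\alpha .
\]
Finally, put $\mu_{n,c}(f)=E[w_c(W_{n,0})\xi_{W_{n,0}}(f)]/E[w_c(W_{n,0})]$.

\begin{theorem}\label{th:known}
Suppose (RV), (S), (F) and one of (D1), (D2) hold. Then $\sup_{f\in\FF}|\mu_{n,c}(f)-\mu(f)|\to0$ and, weakly in $\ell^\infty(\FF)$,
\[
\sqrt{k_n}\big(\hat\mu^\alpha_{n,c}(f)-\mu_{n,c}(f)\big)_{f\in\FF}\to\Big(\G\big(N_c(\xi_Q(f)-\mu(f))\big)\Big)_{f\in\FF}.
\]
\end{theorem}

To estimate $\alpha$ we use two further conditions.
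\begin{itemize}
\item[\bf(L)] AC$(\log^+\|\cdot\|)$ holds.
\item[\bf(H$_j$)] $v_n^{-1}E\big[\omega_j(W_{n,0})(1-\alpha\phi_j(W_{n,0}))\big]=o(k_n^{-1/2})$.
\end{itemize}
Put $U=1-\alpha\log R$ and
\begin{align*}
\eta_0&=\frac\alpha\vartheta\,U,\qquad \eta_1=\alpha\sum_t\I{R\|Q_t\|>1}\big(1-\alpha\log(R\|Q_t\|)\big),\\
d_c(f)&=\vartheta E\sum_h\|Q_h\|^\alpha\Big[\big(\xi_Q(f)-\mu(f)\big)\log(\|Q_h\|\vee c)+\big(f(Q^{(h)})-\xi_Q(f)\big)\log\|Q_h\|\Big],\\
\psi_{c,j}(f)&=N_c\big(\xi_Q(f)-\mu(f)\big)+d_c(f)\,\eta_j .
\end{align*}

\begin{theorem}\label{th:main}
Suppose the conditions of Theorem \ref{th:known} hold. Then $d_c$ is bounded on $\FF$, and every estimator $\hat\alpha_n=\alpha+O_P(k_n^{-1/2})$ satisfies
\begin{equation}\label{eq:expansion}
\sup_{f\in\FF}\big|\hat\mu_{n,c}^{\hat\alpha_n}(f)-\hat\mu^\alpha_{n,c}(f)-(\hat\alpha_n-\alpha)d_c(f)\big|=o_P(k_n^{-1/2}).
\end{equation}
If (L) and (H$_j$) hold as well, then, weakly in $\ell^\infty(\FF)$,
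\[
\sqrt{k_n}\big(\hat\mu^{\hat\alpha_{n,j}}_{n,c}(f)-\mu_{n,c}(f)\big)_{f\in\FF}\to\big(\G(\psi_{c,j}(f))\big)_{f\in\FF}.
\]
Here and in Theorem \ref{th:known}, $\mu_{n,c}$ may be replaced with $\mu$ under the bias condition
\begin{equation}\label{eq:bias}
\sup_{f\in\FF}|\mu_{n,c}(f)-\mu(f)|=o(k_n^{-1/2}).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:DJN}
In this remark, labels of conditions are those of DJN. Besides regular variation and two bias conditions, their Theorem 2.3 assumes (S), (BC), (TC), (C$\Theta$), (A), (BC$'$), (M)(i)--(iii) and $\log^4n=o(k_n)$. The case $c=j=1$ of Theorem \ref{th:main} shows that
\begin{center}
(BC), (TC), (M)(i), (M)(ii), (A)(iii), (A)(vi), (A)(vii) and $\log^4n=o(k_n)$
\end{center}
can all be omitted. Moreover, the requirement $r_n=o(\sqrt{k_n})$ in their (S) can be weakened to $\log s_n=O(\sqrt{k_n})$.
\end{remark}

\begin{remark}\label{rem:weight}
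Condition (F) admits continuous joint distribution functions of several lags, and continuous distribution functions of path functionals such as $\|\Theta\|_\alpha$. It also admits weights. Let $d=1$ and suppose that $\Theta_i$ has no atoms in $[1,\infty)$. The functions $f_y=y^\gamma\I{\theta_i>y}/2$, $y\ge1$, form a VC-subgraph class with envelope $F=(1+|\theta_i|^\gamma)/2$. Part (iii) follows from a fine partition of $[1,L]$ and the bracket $[0,F\I{\theta_i>L}]$ for $y>L$. Hence our theorems hold for the survival function of $\Theta_i$ in the supremum norm with weight $y^\gamma$, for every $\gamma<\alpha$.

The exponent $\alpha$ cannot be exceeded. Let $Q_0=1$, $P\{Q_{-1}<y\}=1/(1+|\log y|)$ for $y\in(0,1]$, and $Q_t=0$ otherwise. By \eqref{eq:Q}, $P\{\Theta_1>y\}$ is of exact order $y^{-\alpha}/\log^2y$. So for $\gamma>\alpha$ every finitely supported estimator has infinite weighted error. In the same model, the asymptotic variance of the forward estimator of $\mu(f_y)$ at lag $1$ is of order $y^{2\gamma}P\{\Theta_1>y\}$ by \eqref{eq:fb} below, which is unbounded as soon as $\gamma>\alpha/2$.
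\end{remark}

Next we compare the limits. Write $\psi^*=\psi_{0,0}$. Since $U$ has mean $0$ and variance $1$, formula \eqref{eq:Q} shows that the asymptotic variance of $\hat\mu_n^*(f)$ equals
\[
V^*(f)=E\bigg[\frac{\|\Theta\|_\alpha^\alpha}{M(\Theta)^\alpha}\big(\xi_\Theta(f)-\mu(f)\big)^2\bigg]+\frac{\alpha^2}{\vartheta}\,\mathrm{Cov}\big(f(\Theta),\log M(\Theta)\big)^2 .
\]
For bounded $f$ that vanishes whenever $\|\theta_i\|$ is below some positive constant, let
\begin{equation}\label{eq:fb}
\psi^{[i]}(f)=\sum_t\I{R\|Q_t\|>1}\Big(\frac{\|Q_{t-i}\|^\alpha}{\|Q_t\|^\alpha}f(Q^{(t-i)})-\mu(f)\Big)-E\big[f(\Theta)\log\|\Theta_i\|\big]\,\eta_1 .
\end{equation}
The limits of the forward and the backward estimator of $P\{\Theta_i>y\}$, $y>0$, were found in \cite[Theorem 3.1]{DDSW}. By \eqref{eq:bar} below, they are $\G(\psi^{[0]}(f))$ and $\G(\psi^{[i]}(f))$, respectively, with $f=\I{\theta_i>y}$.

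\begin{theorem}\label{th:comp}
Suppose (RV), (S), (L) and one of (D1), (D2) hold, and consider Borel functions $f$ with $|f|\le F$.
\begin{itemize}
\item[(i)] Let $\psi$ be any of the maps $\psi_{c,j}$ or $\psi^{[i]}$. Then the process $\G(\psi(f)-\psi^*(f))$ is independent of the process $\G(\psi^*(f))$. In particular, every asymptotic covariance matrix of $\hat\mu^*_n$ is dominated by the corresponding matrix of the forward, the backward and the projection estimator.
\item[(ii)] The asymptotic variance of the projection estimator equals $V^*(f)$ if and only if $d_1(f)=0$ and $\xi_Q(f)=\mu(f)$ a.s.\ on the event $\{0<\|Q_t\|<1\text{ for some }t\}$.
\item[(iii)] $\psi_{c,0}(f)\to\psi^*(f)$ in $L_2$ as $c\downarrow0$.
\end{itemize}
\end{theorem}

This is a comparison of limit processes. The bias conditions depend on the estimator, and we do not claim that one of them implies another. Proposition \ref{pr:G} gives conditions under which those of $\hat\mu_n^*$ and of the projection estimator can be met together.

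\begin{example}
Let $d=1$, let $Q$ be a fixed non-negative sequence multiplied by a fair random sign, and let $f=\I{\theta_0>0}$. Then $d_c(f)=0$ and $|\xi_Q(f)-\mu(f)|=1/2$. The three earlier estimators have asymptotic variance $\vartheta EN_1^2/4$, whereas $V^*(f)=\vartheta N_0^2/4$. For the autoregressive shape $(1,\varphi,\varphi^2,\dots)$, $0<\varphi<1$, the ratio of these variances is $1+\varphi^\alpha$. If the peak $1$ is followed by $L$ values equal to $L^{-1/\alpha}$, then $N_0=2$ and $EN_1^2=L+3$. The ratio $(L+3)/4$ is then unbounded in $L$.
\end{example}

\subsection{Stochastic recurrence equations and related models}\label{sec:sre}

The conditions on the dependence structure follow from a mixing rate and one moment bound.
\begin{itemize}
\item[\bf(G)] $\beta_l$ decays geometrically. For all $p<\alpha$ close to $\alpha$, there are a constant $C$ and a summable sequence $(b_h)$ such that $g=(\|\cdot\|\wedge1)^p$ and $g=\log^+\|\cdot\|$ satisfy, for all large $u$,
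\[
E[g(X_0/u)g(X_h/u)]\le b_hP\{\|X_0\|>u\}+Cu^{-2p},\qquad h\ge1 .
\]
\end{itemize}

\begin{proposition}\label{pr:G}
Under (RV) and (G), the conditions (S), (D2) and (L) hold whenever
\begin{equation}\label{eq:range}
s_n\to\infty,\qquad k_n\to\infty,\qquad s_n+\log n=O(v_n^{-1+\eps})\quad\text{for some }\eps\in(0,1).
\end{equation}
If (F) holds too, there are sequences satisfying \eqref{eq:range}, (H$_0$), (H$_1$) and \eqref{eq:bias} for both $c=0$ and $c=1$.
\end{proposition}

As in \cite{KSW}, the moment bound can be derived from a drift inequality. Suppose that for each $p\in(\alpha/2,\alpha)$ there is $\varrho<1$ with
\begin{equation}\label{eq:drift}
E(\|X_h\|^p\mid X_0)\le C(\varrho^h\|X_0\|^p+1),\qquad h\ge1 .
\end{equation}
Both functions $g$ are bounded by $C\|\cdot\|^p$. So the expectation in (G) is at most $C\varrho^hE[g(X_0/u)\|X_0/u\|^p]+Cu^{-2p}$, and the last expectation is $O(P\{\|X_0\|>u\})$ by Karamata's theorem.

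Now let $X_t=C_tX_{t-1}+D_t$ with i.i.d.\ pairs $(C_t,D_t)$. Under their conditions (SRE) and (SRE$'$), DJN (Subsection 2.1) show that the stationary solution is regularly varying and geometrically $\beta$-mixing, and that $E\|C_h\cdots C_1\|^p$ decays geometrically for each $p<\alpha$. The remainder $X_h-C_h\cdots C_1X_0$ is independent of $X_0$ and has bounded $p$th moments. Hence \eqref{eq:drift} holds, and our theorems apply in the range \eqref{eq:range}. The verification in DJN requires $\log^4n=o(k_n)$, $s_n=o(\sqrt{k_n})$ and $s_n+\log n=o(v_n^{-1/(3+\eps)})$ for some $\eps>0$.

\section{Efficiency}\label{sec:eff}

We derive a lower bound in a mixed moving maximum model with prescribed $\alpha$ and $\mu$. Such constructions are a standard way of realizing a spectral tail process; cf.\ \cite{J}. We assume only $EN_1^2<\infty$, which holds under (D1) or (D2).

Let $(R_j,Q^j)$, $j\in\Z$, be independent copies of $(R,Q)$, called shocks, and put $V^j_t=R_jQ^j_{t-j}\I{|t-j|\le\log R_j}$. For each $t$, a.s.\ only finitely many $V_t^j$ are non-zero. Let $X_t^\circ$ be the one of largest norm, with ties resolved by the smallest $j$. We observe $X^\circ_{1-s_n},\dots,X^\circ_{n+s_n}$, where $s_n=o(n)$, $u_n\to\infty$ and $k_n=nP\{\|X^\circ_0\|>u_n\}\to\infty$.

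Let $\mathcal H$ be the space of all $\zeta=g(Q)+bU$ with $b\in\R$, $g$ bounded and $Eg(Q)=0$. Under the local alternative $P_{n,\zeta}$ the shocks are i.i.d., and their law is unchanged on $\{R_j\le u_n\}$. On $\{R_j>u_n\}$ it is multiplied by the density
\[
\Big(1+\frac{g(Q^j)}{\sqrt{k_n}}\Big)\frac{\alpha_n}{\alpha}\Big(\frac{R_j}{u_n}\Big)^{\alpha-\alpha_n},\qquad\alpha_n=\alpha\Big(1+\frac b{\sqrt{k_n}}\Big).
\]
So above $u_n$ the magnitude of a shock remains exactly Pareto and independent of its shape.

\begin{theorem}\label{th:eff}
Let $f$ be a Borel function with $|f|\le F$.
\begin{itemize}
\item[(i)] For large $n$, $X^\circ$ is stationary and regularly varying with index $\alpha_n$ under $P_{n,\zeta}$. The law $\mu^{n,\zeta}$ of its spectral tail process satisfies $\mu^{n,0}=\mu$ and $\sqrt{k_n}(\mu^{n,\zeta}(f)-\mu(f))\to\langle\psi^*(f),\zeta\rangle$.
\item[(ii)] Every sequence of estimators $\tilde p_n$ satisfies
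\[
\sup_{\mathcal H_0\subset\mathcal H\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{\zeta\in\mathcal H_0}\ k_nE_{n,\zeta}\big(\tilde p_n-\mu^{n,\zeta}(f)\big)^2\ge V^*(f).
\]
Call $\tilde p_n$ regular if $\sqrt{k_n}(\tilde p_n-\mu^{n,\zeta}(f))$ has the same limit law under $P_{n,\zeta}$ for all $\zeta\in\mathcal H$. In that case the limit law has $\mathcal N(0,V^*(f))$ as a convolution factor.
\item[(iii)] Suppose that $f$ is $\mu$-a.e.\ continuous and that, for some $p\in(\alpha/2,\alpha)$,
\begin{equation}\label{eq:mom}
\int_0^\infty E\Big(\sum_tg(yQ_t)\Big)^2y^{-\alpha-1}\,dy<\infty\quad\text{for }g=(\|\cdot\|\wedge1)^p\text{ and }g=\log^+\|\cdot\| .
\end{equation}
Then $X^\circ$ satisfies (G). If \eqref{eq:range}, (H$_0$) and \eqref{eq:bias} hold for $c=0$ and $\FF=\{f\}$, then $\hat\mu^*_n(f)$ is regular with limit law $\mathcal N(0,V^*(f))$.
\end{itemize}
\end{theorem}

By Fatou's lemma and \eqref{eq:nu} below, condition \eqref{eq:mom} holds for the tail process of every time series that satisfies (D2) and (L). It also holds if $Q$ vanishes outside a fixed finite set of lags.

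The bound refers to a given threshold. An estimator that also relies on clusters without an exceedance of $u_n$, such as the $\ell_\alpha$-blocks estimator of \cite{BMW,BW}, may have a smaller variance under $P_{n,0}$. By part (ii), its local minimax risk is nevertheless at least $V^*(f)$.

\appendix
\section{Proofs}

We drop the index $n$ from $u,v,k,s,l,r$ and the index $c$ from $w,\rho$. We write $\xi^a(f)$ for the function $x\mapsto\xi_x^a(f)$. Unless an argument is shown, functions on $\ell_\alpha$ inside probabilities and expectations are evaluated at $W_{n,0}$. Inequalities are meant for large $n$.

\subsection{Proof of Theorem \ref{th:known}}

Let $e=\I{\|\cdot\|>c}$ under (D1) and $e=(\|\cdot\|\wedge1)^p$ under (D2), and put $e_t=e(X_t/u)$. If $w(x)>0$, then $M(x)>1$ and $c\le\rho(x)<\|x_0\|$. Hence $w(x)\le e(x_0)$.

By a \emph{level} we mean $\delta=c$ under (D1), and any $\delta\in(0,1]$ under (D2). Under (D1), ``$\delta\downarrow0$'' is to be read as $\delta=c$. We write $P_\delta$ and $E_\delta$ for conditioning on $\|X_0\|>\delta u$. By Karamata's theorem,
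\begin{equation}\label{eq:kar}
Ee_0^2=O(v),\qquad\lim_{\delta\downarrow0}\limsup_{n}v^{-1}E\big[e_0^2\I{\|X_0\|\le\delta u}\big]=0 .
\end{equation}
Let $T_i=\sum_{t=1}^ie_t$. For $i\le r$ we have $ET_i^2\le2i\big(mEe_0^2+\sum_{h=m}^rE[e_0e_h]\big)$. On $\{T_r>4m\}$ we have $T_r\le2\sum_{1\le h\le r,\,|h-t|\ge m}e_h$ for every $t$, because $e\le1$. So $E[T_r^2\I{T_r>4m}]\le4r\sum_{h=m}^rE[e_0e_h]$. Thus AC$(e)$ yields
\begin{equation}\label{eq:T}
ET_i^2\le Civ\quad(i\le r),\qquad\lim_{L\to\infty}\limsup_n\frac{E[T_r^2\I{T_r>L}]}{rv}=0 .
\end{equation}
For $g\ge0$, stationarity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:max}
\frac1vE\Big[e_0\max_{|h|\le s}g(X_h/u)\Big]\le\frac1{rv}E\Big[T_r\max_{-r<h\le2r}g(X_h/u)\Big]\le C\Big(\frac{Eg(X_0/u)^2}v\Big)^{1/2}.
\end{equation}
In particular, by Potter's bounds,
\begin{equation}\label{eq:logM}
E[e_0(\log^+M)^2]=O(v).
\end{equation}

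Define a measure $\nu$ on $\ell_\alpha$ by the first equality below. The second follows from \eqref{eq:Q} by a change of variables:
\begin{equation}\label{eq:nu}
\nu(G)=\int_0^\infty EG(y\Theta)\,\alpha y^{-\alpha-1}dy=\vartheta\int_0^\infty E\sum_{h:Q_h\ne0}G(yB^hQ)\,\alpha y^{-\alpha-1}dy .
\end{equation}
If $G$ vanishes on $\{x_0=0\}$, it follows that $\nu(G^2\circ B^h)\le\nu(G^2)$. If $G$ and $G'$ vanish on $\{x_0=0\}\cup\{M\le1\}$, then, with $\bar G=\sum_hG(RB^hQ)$,
\begin{equation}\label{eq:bar}
\nu(G)=\vartheta E\bar G,\qquad\sum_h\nu(G\cdot G'\circ B^h)=\langle\bar G,\bar G'\rangle,
\end{equation}
provided the functions are non-negative or the expressions converge absolutely. For scale invariant $G$ one has $\nu(wG)=EG(\Theta)$. In particular, $\nu(w\xi(f))=\mu(f)$ by \eqref{eq:RS}.

By \eqref{eq:bar}, $\vartheta EN_1^2=\sum_hP\{\|Y_h\|>1\}<\infty$. If $y_1\ge y_2\ge\dots$ are the ordered values of $\|Q_t\|$, then $EN_1^2=E\sum_i(2i-1)y_i^\alpha$. Since $y^a\le iy^\alpha+i^{-a/(\alpha-a)}$ for $0<a<\alpha$, the finiteness of $EN_1^2$ implies
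\begin{equation}\label{eq:Qmom}
E\sum_t\|Q_t\|^a<\infty\qquad\text{for all }a>\alpha/2 .
\end{equation}

Put $\Delta_m^a(x)=\sum_{|h|\ge m}q_h^a(1+|\log z_h|)$. The first lemma is the reason why unbounded functions need no additional moment conditions.

\begin{lemma}\label{lem:env}
Let $\kappa\ge1$ and $a_0>\kappa\gamma$. Uniformly in $x$ and $a\ge a_0$,
\[
\xi_x^a(F^\kappa)\le1,\qquad\sum_hq_h^a(1+|\log z_h|)F^\kappa(x^{(h)})\le C\Delta_0^a(x).
\]
\end{lemma}

\begin{proof}
By Jensen's inequality, $z_h^aF^\kappa(x^{(h)})\le\sum_i\pi_iz_h^{a-\kappa\gamma}z_{h+i}^{\kappa\gamma}$. Summing over $h$ and applying H\"older's inequality gives the first bound.

Now consider $z_h^{a-\kappa\gamma}z_{h+i}^{\kappa\gamma}(1+|\log z_h|)$. If $z_{h+i}\le z_h$, it is at most $z_h^a(1+|\log z_h|)$. Otherwise, with $y=z_h/z_{h+i}<1$, it equals
\[
z_{h+i}^a\,y^{a-\kappa\gamma}\big(1+|\log z_{h+i}|+|\log y|\big)\le Cz_{h+i}^a(1+|\log z_{h+i}|).
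\]
Summation gives the second bound.
\end{proof}

From now on we fix $\kappa>1$ with $\kappa\gamma<\alpha$, and use the lemma with this value and with $1$. We also fix $K\ge0$ and put
\[
I_n=\{a:|a-\alpha|\le Kk^{-1/2}\},\qquad\Delta_m=\sup_{a\in I_n}\Delta_m^a,\qquad\Gamma=\sup_{a\in I_n}w^a(|\log\rho|+\Delta_0^a).
\]
Because $q_h^a\le z_h^a$ and $z^a(1+|\log z|)$ is bounded on $(0,1]$,
\begin{equation}\label{eq:Gamma}
w\le\Gamma,\qquad \Gamma+\Delta_0\le C(m+\Delta_m)\quad\text{for all }m\ge1 .
\end{equation}

\begin{lemma}\label{lem:small}
Let $\delta$ be a level.
\begin{itemize}
\item[(i)] $\lim_m\limsup_nE_\delta\Delta_m=0$.
\item[(ii)] Under $P_\delta$, $W_{n,0}\to\delta Y$ weakly in $\ell_\alpha$. Hence $v^{-1}EG\to\nu(G)$ for every bounded, $\nu$-a.e.\ continuous $G$ that vanishes on $\{\|x_0\|\le\delta\}$.
\item[(iii)] $\lim_{\delta\downarrow0}\limsup_nv^{-1}E[\Gamma\I{\|X_0\|\le\delta u}]=0$ and $E\Gamma=O(v)$.
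\end{itemize}
\end{lemma}

\begin{proof}
(i) Under (D2), $z^a(1+|\log z|)\le Cz^p$ for $z\in(0,1]$ and $a\in I_n$. On $\{\|X_0\|>\delta u\}$ we have $z_h^p\le\delta^{-p}e_h$ and $1\le\delta^{-p}e_0$. So $\Delta_m\le C\delta^{-2p}e_0\sum_{m\le|h|\le s}e_h$ on this event, and AC$(e)$ applies.

Under (D1), let $\tau_m=\sum_{|h|\ge m}q_h\le1$ and $\tau_m'=\sum_{|h|\ge m}q_h\log^-\|x_h\|$. For $\eps\in(0,1)$,
\[
\tau_m\le\I{\max_{|h|\ge m}\|x_h\|>1}+\max_h\I{1-\eps<\|x_h\|\le1}+\frac{\tau_m'}{|\log(1-\eps)|}.
\]
Take the expectation $E_c$ and then $\lim_m\limsup_n$. The first term vanishes by AC$(e)$ and the third by \eqref{eq:small}. By \eqref{eq:max}, the second contributes at most $C((1-\eps)^{-\alpha}-1)^{1/2}$. Hence $\lim_m\limsup_nE_c\tau_m=0$. Since $\Delta_m^\alpha\le(1+\log^+M)\tau_m+\tau_m'$, the Cauchy--Schwarz inequality and \eqref{eq:logM} prove (i) for $\Delta_m^\alpha$.

To pass to $a\in I_n$, let $J=2s+1$. For $z\in[J^{-6/\alpha},1]$ we have $C^{-1}\le z^{a-\alpha}\le C$, because $\log s=O(\sqrt k)$. For smaller $z$ we have $z^a(1+|\log z|)\le Cz^{\alpha/2}\le CJ^{-3}$. A window has at most $J$ non-zero entries, and $\sum_tz_t^a\ge1$. Therefore $\sum_tz_t^\alpha\le C\sum_tz_t^a$ and $\Delta_m\le C\Delta_m^\alpha+CJ^{-2}$.

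(ii) The fidis converge to those of $\delta Y$. On $\{\tau_m\le1/2\}$ we have $\|x\|_\alpha^\alpha\le2\sum_{|h|<m}\|x_h\|^\alpha$. As $\tau_m\le\Delta_m$, part (i) shows that $\|W_{n,0}\|_\alpha$ is tight under $P_\delta$. Hence $\sum_{|h|\ge m}\|x_h\|^\alpha=\tau_m\|x\|_\alpha^\alpha$ tends to $0$ in probability as first $n$ and then $m$ tend to infinity. The approximation theorem \cite[Theorem 3.2]{Bi} yields weak convergence. The law of $\delta Y$ is the restriction of $\delta^\alpha\nu$ to $\{\|x_0\|>\delta\}$, which gives the second claim.

(iii) Under (D1), $\Gamma$ vanishes if $\|X_0\|\le cu$. Under (D2), $w>0$ implies $\rho^p\le e_0$ and $z_h^p\le e_h$, so that $\Gamma\le Ce_0\sum_{|h|\le s}e_h$. The terms with $|h|\ge m$ are controlled by AC$(e)$, and each of the others by \eqref{eq:kar} and the Cauchy--Schwarz inequality. The bound $E\Gamma=O(v)$ now follows from (i) and \eqref{eq:Gamma}.
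\end{proof}

The next lemma is a blocking argument in the manner of \cite{DR}. We use Eberlein's inequality \cite{E}: if $m$ stretches of a stationary sequence are separated by at least $l$ observations, then their joint law is within $m\beta_l$ of the product of their laws in total variation.

\begin{lemma}\label{lem:block}
Let $D_t=D_n(W_{n,t})$ be integrable and vanish if $M(W_{n,t})\le1$. Put $Z_n(D)=k^{-1/2}\sum_{t=1}^n(D_t-ED_t)$.
\begin{itemize}
\item[(i)] $\limsup_nP\{|Z_n(D)|>\eps\}\le C\eps^{-2}\limsup_n(rv)^{-1}E\big(\sum_{t=1}^r|D_t|\big)^2$.
\item[(ii)] If $|D_t|\le Ce_t$ and $v^{-1}E[D_0D_h]\to\chi_h$ for all $h$, then $\sum_h|\chi_h|<\infty$ and $Z_n(D)\to\mathcal N(0,\sum_h\chi_h)$ weakly.
\end{itemize}
The same holds if $D_t$ is a function of the window of a larger stationary sequence whose mixing coefficients satisfy (S).
\end{lemma}

\begin{proof}
Split $\{1,\dots,n\}$ into $\lfloor n/r\rfloor$ blocks of length $r$ and a shorter remainder. Note that $r/n=rv/k\to0$. By (S) and Eberlein's inequality, the sums over the odd blocks may be treated as independent, and so may those over the even blocks. Chebyshev's inequality, applied to these two groups and to the remainder, gives (i).

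For (ii), cut off the last $3l$ indices of each block. The sums over the pieces cut off may be treated as independent. By \eqref{eq:T} their contribution has variance $O(l/r)$, and that of the remainder has variance $O(r/n)$. The sums over the shortened blocks may also be treated as independent, since $3l-2s\ge l$. If $V$ is one of them, then AC$(e)$ gives $\sum_h|\chi_h|<\infty$ and
\[
\frac{EV^2}{rv}=\sum_{|h|<r-3l}\frac{r-3l-|h|}{r}\,\frac{E[D_0D_h]}v\to\sum_h\chi_h .
\]
Moreover, $(EV)^2\le P\{V\ne0\}EV^2\le3rv\,EV^2=o(rv)$. Since $|V|\le CT_r$ and $k\to\infty$, Lindeberg's condition follows from \eqref{eq:T}.
\end{proof}

Call a Borel function $G$ on $\ell_\alpha$ \emph{admissible} if it is $\nu$-a.e.\ continuous, vanishes on $\{M\le1\}$ and satisfies $|G(x)|\le Ce(x_0)$.

\begin{lemma}\label{lem:fidi}
\begin{itemize}
\item[(i)] $Z_n(G)\to\G(\bar G)$ weakly, jointly for finitely many admissible $G$.
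\item[(ii)] If $g$ is $\mu$-a.e.\ continuous and $|g|\le CF$, then $w\xi(g)$ is admissible and $v^{-1}E[w\xi(g)]\to\mu(g)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By linearity it suffices to treat one function. Let $\eps>0$. By \eqref{eq:kar} there is a level $\delta$ with
\[
\limsup_nv^{-1}E[G^2\I{\|X_0\|\le\delta u}]+\nu(G^2\I{\|x_0\|\le\delta})<\eps .
\]
As $\nu$ is finite on $\{\|x_0\|>\delta\}$, there is a bounded continuous function $H$ of finitely many coordinates that vanishes on $\{\|x_0\|\le\delta\}$ and satisfies $\nu((G-H)^2\I{\|x_0\|>\delta})<\eps$. By Lemma \ref{lem:small}(ii),
\begin{equation}\label{eq:H}
\limsup_nv^{-1}E(G-H)^2\le2\eps,\qquad\nu\big((G-H)^2\circ B^h\big)\le\nu\big((G-H)^2\big)\le2\eps .
\end{equation}
The definition of the tail process gives $v^{-1}E[H(W_{n,0})H(W_{n,h})]\to\nu(H\cdot H\circ B^h)$. By \eqref{eq:H}, stationarity and the Cauchy--Schwarz inequality, the same convergence holds for $G$. It also holds for $|G|$, so the sum in \eqref{eq:bar} converges absolutely. Now apply Lemma \ref{lem:block}(ii) and \eqref{eq:bar}.

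(ii) Lemma \ref{lem:env} gives $|w\xi(g)|\le Cw\le Ce(x_0)$. By \eqref{eq:Q} and \eqref{eq:nu}, $\nu$-almost every $x$ satisfies $\|x_0\|\notin\{0,\rho(x)\}$ and is such that $g$ is continuous at all $x^{(h)}$. At such a point $w$ is continuous. If $g$ is bounded, so is $\xi(g)$, because $x\mapsto(q_h)_h$ is continuous from $\ell_\alpha\setminus\{0\}$ to $\ell_1$. This extends to general $g$, since truncating $g$ at $\pm L$ changes $\xi(g)$ by at most $CL^{1-\kappa}\xi(F^\kappa)\le CL^{1-\kappa}$. The convergence of the means follows from Lemma \ref{lem:small}(ii),(iii) and $w\le\Gamma$.
\end{proof}

We may assume that the endpoints of the brackets in (F)(iii) lie between $-F$ and $F$, as $F$ is continuous. At a common continuity point of $g$ and $g'$, the oscillation of any $f\in[g,g']$ is at most $g'-g$. Hence every $f\in\FF$ is $\mu$-a.e.\ continuous.

\begin{lemma}\label{lem:tight}
The processes $(Z_n(w\xi(f)))_{f\in\FF}$ are asymptotically equicontinuous with respect to the totally bounded semimetric $\mu(|f-f'|)$.
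\end{lemma}

\begin{proof}
Total boundedness follows from (F)(iii). Consider the random measure $\Lambda=\sum_{t=1}^rw(W_{n,t})\xi_{W_{n,t}}$. By Lemma \ref{lem:env}, $\Lambda(F)\le T_r$, so the incomplete last block is uniformly negligible by \eqref{eq:T}. Treating odd and even blocks separately, it suffices to consider $k^{-1/2}\sum_i(\Lambda_i(f)-E\Lambda_i(f))$ for at most $n/r$ independent copies $\Lambda_i$ of $\Lambda$. By \cite[Theorem 2.11.1]{VW}, whose measurability requirement is met by (F)(i), these processes are asymptotically equicontinuous if, for all $\eps>0$ and $\delta_n\downarrow0$,
\begin{itemize}
\item[(a)] $(rv)^{-1}E[\Lambda(F)^2\I{\Lambda(F)>\eps\sqrt k}]\to0$;
\item[(b)] $\sup\{(rv)^{-1}E[\Lambda(f-f')^2]:\mu(|f-f'|)<\delta_n\}\to0$;
\item[(c)] $\int_0^{\delta_n}(\log N(y,\FF,\mathsf d_n))^{1/2}dy\to0$ in outer probability, where $\mathsf d_n^2(f,f')=k^{-1}\sum_i\Lambda_i(f-f')^2$.
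\end{itemize}
Condition (a) is contained in \eqref{eq:T}. For (b), note that
\[
E[\Lambda(f-f')^2]\le2Lr\,E[w\xi(|f-f'|)]+4E[T_r^2\I{T_r>L}].
\]
If $f$ and $f'$ lie in the $\eps$-brackets $[g_1,g_1']$ and $[g_2,g_2']$, then
\[
|f-f'|\le g:=(g_1'-g_1)+(g_2'-g_2)+|g_1-g_2|,\qquad\mu(g)\le4\eps+\mu(|f-f'|).
\]
Only finitely many functions $g$ occur. By Lemma \ref{lem:fidi}(ii), the limit superior in (b) is thus at most $8L\eps+4\limsup_n(rv)^{-1}E[T_r^2\I{T_r>L}]$. Let $\eps\downarrow0$ and then $L\to\infty$.

For (c) we adapt a familiar argument for averaged function classes; cf.\ \cite{GSV}. The Cauchy--Schwarz inequality gives $\Lambda_i(f-f')^2\le\Lambda_i(F)\Lambda_i((f-f')^2/F)$. Hence $\mathsf d_n$ is bounded by the $L_2$-distance for the finitely supported measure $d\Pi_n=k^{-1}\sum_i\Lambda_i(F)F^{-1}d\Lambda_i$. By \eqref{eq:T}, $\Pi_n(F^2)=k^{-1}\sum_i\Lambda_i(F)^2=O_P(1)$. On $\{\Pi_n(F^2)\le L^2\}$,
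\[
N(y,\FF,\mathsf d_n)\le\sup_\Pi N\big(yL^{-1}\|F\|_{L_2(\Pi)},\FF,L_2(\Pi)\big),
\]
and (c) follows from (F)(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:known}]
Lemma \ref{lem:fidi}(ii), applied to the constant $1\le F/\pi_0$ and to the endpoints of the brackets, shows that $v^{-1}Ew\to1$ and $\sup_\FF|\mu_{n,c}-\mu|\to0$. Moreover,
\[
\sqrt k\big(\hat\mu^\alpha_{n,c}(f)-\mu_{n,c}(f)\big)=\frac{Z_n(w\xi(f))-\mu_{n,c}(f)Z_n(w)}{v^{-1}Ew+k^{-1/2}Z_n(w)} .
\]
Since $\xi_x$ is invariant under shifting and scaling $x$, we have $\overline{w\xi(f)}=N_c\,\xi_Q(f)$. Lemmas \ref{lem:fidi} and \ref{lem:tight} give the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{lemma}\label{lem:hill}
One has $v^{-1}E\omega_j\to\nu(\omega_j)$ and $v^{-1}E[\omega_j\phi_j]\to\nu(\omega_j)/\alpha$, where $\nu(\omega_1)=1$ and $\nu(\omega_0)=\vartheta$. Under (L), the functions $\omega_j$ and $\omega_j\phi_j$ may be included in Lemma \ref{lem:fidi}(i).
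\end{lemma}

\begin{proof}
The number of exceedances is locally constant at every $x\in\ell_\alpha$ with $\|x_h\|\ne1$ for all $h$. So $\omega_j$ and $\omega_j(\phi_j\wedge L)$ are admissible. The means converge by Lemma \ref{lem:small}(ii) and \eqref{eq:logM}. Their limits follow from \eqref{eq:nu} and \eqref{eq:bar}, because $\bar\omega_0=1$ and $\overline{\omega_0\phi_0}=\log R$.

Let $D_t=(\log^+(\|X_t\|/u)-L)^+$. Among $s+1$ consecutive times, each window contains all exceedances occurring at these times. Hence the corresponding values $\omega_0(W_{n,t})$ add up to at most $1$. Bounding a maximum by a sum, we obtain for both values of $j$
\[
\sum_{t=1}^r\omega_j(W_{n,t})\big(\phi_j(W_{n,t})-L\big)^+\le2\sum_{t=1-s}^{r+s}D_t .
\]
The second moment of the right-hand side, divided by $rv$, is at most
\[
\frac Cv\Big(mED_0^2+\sum_{h=m}^rE\big[\log^+\|X_0/u\|\,\log^+\|X_h/u\|\big]\Big).
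\]
Here $v^{-1}ED_0^2\to2\alpha^{-2}\exp(-\alpha L)$. By (L), the bound vanishes as $n$, $L$ and $m$ tend to infinity in this order. By Lemma \ref{lem:block}(i), the truncation error is therefore negligible. Finally, $\overline{\omega_j(\phi_j\wedge L)}$ increases to $\overline{\omega_j\phi_j}$, which is square integrable. For $j=1$ this follows from \eqref{eq:bar}, (L) and Fatou's lemma. So the Gaussian limits converge as $L\to\infty$.
\end{proof}

We avoid a second order Taylor expansion by showing that the first derivative converges uniformly on $I_n$. With $\lambda^a=\sum_hq_h^a|\log z_h|$, define the signed measure
\[
\sigma_x^a=\frac{\partial}{\partial a}\big(w^a(x)\xi_x^a\big)=w^a(x)\sum_hq_h^a\big(\log\rho+\log z_h+\lambda^a\big)\delta_{x^{(h)}} .
\]
Then $\sigma^\alpha=\sigma^+-\sigma^-$ with the positive measures $\sigma^+=w\lambda\xi$ and $\sigma^-=w\sum_hq_h|\log(\rho z_h)|\delta_{x^{(h)}}$. Put $\tilde\sigma^\pm(f)=\nu(\sigma^\pm(f))$ and $\tilde\sigma=\tilde\sigma^+-\tilde\sigma^-$. By Lemma \ref{lem:env}, \eqref{eq:Q} and \eqref{eq:Qmom},
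\begin{equation}\label{eq:sigma}
\sup_{a\in I_n}|\sigma^a|(F^\kappa)\le C\Gamma,\qquad\tilde\sigma^\pm(F^\kappa)\le CE\sum_h\|Q_h\|^\alpha\big(1+|\log\|Q_h\||\big)<\infty .
\end{equation}
By \eqref{eq:Q} and \eqref{eq:nu}, the measures $\tilde\sigma^\pm$ are absolutely continuous with respect to $\mu$, and $d_c(f)=\tilde\sigma(f)-\mu(f)\tilde\sigma(1)$. Hence $d_c$ is bounded on $\FF$ and uniformly continuous with respect to $\mu(|f-f'|)$.

\begin{lemma}\label{lem:der}
$\displaystyle\sup_{a\in I_n}\ \sup_{f\in\FF\cup\{1\}}\Big|\frac1k\sum_{t=1}^n\sigma^a_{W_{n,t}}(f)-\tilde\sigma(f)\Big|=o_P(1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sigma} and $E\Gamma=O(v)$, truncating all $f$ at $\pm L$ changes the supremum by a quantity with expectation at most $CL^{1-\kappa}$. So we may assume that the functions and the brackets are uniformly bounded.

\emph{Step 1: reduction to $a=\alpha$.} We show that $v^{-1}E\sup_{a\in I_n}\|\sigma^a-\sigma^\alpha\|_{TV}\to0$. The supremum is at most $C\Gamma$. By Lemma \ref{lem:small}(iii), we may restrict the expectation to $\{\|X_0\|>\delta u\}$ for a level $\delta$. By \eqref{eq:Gamma} and Lemma \ref{lem:small}(i), $\Gamma$ and $\Delta_0$ are asymptotically uniformly integrable under $P_\delta$. Thus convergence in $P_\delta$-probability suffices.

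By the mean value theorem, $|z^a-z^\alpha|(1+|\log z|)\le Ck^{-1/2}$ for $z\in(0,1]$ and $a\in I_n$. Hence $|w^a-w^\alpha|(1+|\log\rho|)\le Ck^{-1/2}$. Put
\[
\Xi^a=\frac{\sum_h|z_h^a-z_h^\alpha|(1+|\log z_h|)}{\sum_tz_t^\alpha}.
\]
Splitting the numerator at $|h|=m$ and using $\sum_tz_t^a\le(1+\Xi^a)\sum_tz_t^\alpha$, we get $\Xi^a\le Cmk^{-1/2}+(2+\Xi^a)\Delta_m$. So $\Xi^a\le2Cmk^{-1/2}+4\Delta_m$ on $\{\Delta_m\le1/2\}$. By Lemma \ref{lem:small}(i), $\sup_{a\in I_n}\Xi^a\to0$ in probability. Consequently
\[
|\lambda^a-\lambda^\alpha|\le\sum_h|q_h^a-q_h^\alpha|(1+|\log z_h|)\le(1+\Delta_0)\,\Xi^a\to0
\]
in probability, uniformly on $I_n$. Inserting these bounds in the definition of $\sigma^a$ proves the claim.

\emph{Step 2: the case $a=\alpha$.} Let $g$ be bounded and $\mu$-a.e.\ continuous. Let $G^\pm_{m,\delta}$ be obtained from $\sigma^\pm(g)\I{\|x_0\|>\delta}$ by replacing $\log z_h$ with $0$ for all $|h|\ge m$, also within $\lambda$. These functions are bounded. They are admissible by the argument for Lemma \ref{lem:fidi}(ii), since $q_h\log z_h\to0$ as $x_h\to0$. Lemmas \ref{lem:small}(ii) and \ref{lem:fidi}(i) show that $k^{-1}\sum_tG^\pm_{m,\delta}(W_{n,t})\to\nu(G_{m,\delta}^\pm)$ in probability. Furthermore,
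\[
|\sigma^\pm(g)-G_{m,\delta}^\pm|\le C\Gamma\I{\|x_0\|\le\delta}+C\Delta_m\I{\|x_0\|>\delta}.
\]
Let $m\to\infty$ and then $\delta\downarrow0$. Lemma \ref{lem:small}(i),(iii), Markov's inequality and dominated convergence yield $k^{-1}\sum_t\sigma^\pm_{W_{n,t}}(g)\to\tilde\sigma^\pm(g)$ in probability.

We apply this to $g=1$ and to the endpoints of the brackets. By absolute continuity, uniformly bounded brackets that are small for $\mu$ are also small for $\tilde\sigma^\pm$. As the measures $\sigma^\pm$ are positive, the convergence is uniform on $\FF$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $A_n(a,f)=k^{-1}\sum_tw^a(W_{n,t})\xi^a_{W_{n,t}}(f)$, so that $\hat\mu^a_{n,c}(f)=A_n(a,f)/A_n(a,1)$. By Lemma \ref{lem:der} and the proof of Theorem \ref{th:known},
\[
\partial_aA_n(a,f)=\tilde\sigma(f)+o_P(1),\qquad A_n(a,f)=\mu(f)+o_P(1),
\]
uniformly on $I_n\times(\FF\cup\{1\})$. Hence $\partial_a\hat\mu_{n,c}^a(f)=d_c(f)+o_P(1)$ uniformly. Since $K$ is arbitrary, \eqref{eq:expansion} follows from the mean value theorem. By (H$_j$) and Lemma \ref{lem:hill},
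\begin{equation}\label{eq:alpha}
\sqrt k(\hat\alpha_{n,j}-\alpha)=\frac{Z_n(\omega_j(1-\alpha\phi_j))+o(1)}{\nu(\omega_j)/\alpha+o_P(1)}\to\G(\eta_j),
\end{equation}
jointly with the convergence in Theorem \ref{th:known}. Together with \eqref{eq:expansion}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:DJN}]
Condition (BC$'$) of DJN implies AC$(\I{\|\cdot\|>1})$ and (L). Their (M)(iii) is \eqref{eq:small} with $c=1$, and their bias conditions are (H$_1$) and \eqref{eq:bias}. It remains to consider the functions $\I{\theta_i\in A_t}$, where $(A_t)_{t\in[0,1]^q}$ is their family of sets.

Let $A_{m,y}$ be the set whose parameter has $m$th coordinate $y$ and all other coordinates $1$. By (A)(i),(ii), $A_t$ increases in each coordinate, so $A_t\subset\bigcap_mA_{m,t_m}$. Conversely, (A)(ii) gives
\[
A_{(t_1,\dots,t_{m-1},1,1,\dots,1)}\setminus A_{(t_1,\dots,t_{m-1},t_m,1,\dots,1)}\subset\R^d\setminus A_{m,t_m},
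\]
and induction on $m$ yields $A_t=\bigcap_mA_{m,t_m}$. Intersections of $q$ chains form a VC class, so (F)(ii) holds.

By (A)(v), the functions $F_m(y)=P\{\Theta_i\in A_{m,y}\}$ are right-continuous. As in DJN, partition $[0,1]$ into $\{1\}$ and finitely many intervals $[y,y')$ on which every $F_m$ varies by less than $\eps/q$. For a product $T$ of such cells, the sets $A_{\min T}$ and $\bigcup_{t\in T}A_t$ define an $\eps$-bracket. They are continuity sets by (C$\Theta$) and (A)(iv). This proves (F)(iii).

The theorem therefore applies to every countable subfamily. Take all parameters whose coordinates lie in a countable dense set containing $0$, $1$ and the jump points of all $F_m$. Each $A_t$ lies between two sets of this subfamily whose probabilities differ by at most $1/k$. Because the estimator is a positive measure, the standardized error at $A_t$ lies between the errors at these two sets, up to $k^{-1/2}$. So the asymptotic equicontinuity established above extends to the whole family.
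\end{proof}

\subsection{Proof of Theorem \ref{th:comp}}

Let $\mathcal T$ be the space of all $g(Q)+bU$ with $Eg(Q)^2<\infty$ and $b\in\R$. For $y\in(0,1]$, the law of $Ry$ given $Ry>1$ is that of $R$. Hence, with $U_y=\I{Ry>1}(1-\alpha\log(Ry))$,
\begin{equation}\label{eq:par}
P\{Ry>1\}=y^\alpha,\quad E[\I{Ry>1}U]=\alpha y^\alpha\log y,\quad EU_y=0,\quad E[U_yU]=y^\alpha .
\end{equation}
With $\rho_t=\|Q_t\|\vee c$ we have $N_c=\sum_t\rho_t^\alpha\I{R\|Q_t\|>\rho_t}$. Thus $E(N_c\mid Q)=N_0$ and
\begin{equation}\label{eq:Nc}
E(N_c^2\mid Q)=\sum_{t,t'}(\|Q_t\|\wedge\|Q_{t'}\|)^\alpha(\|Q_t\|\vee\|Q_{t'}\|\vee c)^\alpha\le N_0^2+c^\alpha E(N_1^2\mid Q).
\end{equation}
In particular, all $N_c$ are square integrable and $\psi^*(f)\in\mathcal T$.

For (i) it suffices to show that $\psi(f)-\psi^*(f)$ is orthogonal to $\mathcal T$. This follows if every $\psi$ under consideration, including $\psi^*$, satisfies
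\begin{equation}\label{eq:proj}
E(\psi(f)\mid Q)=N_0(\xi_Q(f)-\mu(f)),\qquad\langle\psi(f),U\rangle=\alpha d_0(f).
\end{equation}
All series below converge absolutely by \eqref{eq:Qmom} and Lemma \ref{lem:env}. By \eqref{eq:par} and $\vartheta EN_0=1$, we have $E(\eta_j\mid Q)=0$ and $\langle\eta_j,U\rangle=\alpha$ for both $j$. Moreover,
\[
\big\langle N_c(\xi_Q(f)-\mu(f)),U\big\rangle=\alpha\vartheta E\Big[(\xi_Q(f)-\mu(f))\sum_t\|Q_t\|^\alpha\log\frac{\|Q_t\|}{\rho_t}\Big]=\alpha\big(d_0(f)-d_c(f)\big).
\]
This proves \eqref{eq:proj} for $\psi_{c,j}$.

For $\psi^{[i]}$, substitute $h=t-i$ and recall that $f(Q^{(h)})=0$ if $Q_{h+i}=0$. By \eqref{eq:par}, the sum in \eqref{eq:fb} has conditional mean $N_0(\xi_Q(f)-\mu(f))$. Its inner product with $U$ is
\[
\alpha\vartheta E\sum_h\|Q_h\|^\alpha\big(f(Q^{(h)})\log\|Q_{h+i}\|-\mu(f)\log\|Q_h\|\big)=\alpha d_0(f)+\alpha E[f(\Theta)\log\|\Theta_i\|],
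\]
by \eqref{eq:Q}. The last term is cancelled by the multiple of $\eta_1$ in \eqref{eq:fb}. This proves (i).

By (i), the variances in (ii) agree if and only if $\psi_{1,1}(f)\in\mathcal T$. Let $\Omega_0$ be the event in (ii). Given $Q$, $\psi_{1,1}(f)$ is a piecewise affine function of $\log R$. At a point $-\log\|Q_t\|\in(0,\infty)$ of multiplicity $m$, its slope jumps by $-m\alpha^2d_1(f)$ and its value by $m(\xi_Q(f)-\mu(f)+\alpha d_1(f))$. If $\psi_{1,1}(f)\in\mathcal T$, both jumps vanish a.s.\ on $\Omega_0$. This gives the stated conditions when $P(\Omega_0)>0$. When $P(\Omega_0)=0$, one has $d_1(f)=0$ by definition. Conversely, the conditions imply $\psi_{1,1}(f)=N_0(\xi_Q(f)-\mu(f))\in\mathcal T$, because $N_1=N_0$ outside $\Omega_0$.

Finally, \eqref{eq:Nc} gives $E(N_c-N_0)^2\le c^\alpha EN_1^2$, and $d_c(f)\to d_0(f)$ by dominated convergence. This proves (iii). \qed

\subsection{Proof of Proposition \ref{pr:G}}

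Condition (S) holds with $l=s+\lceil C\log n\rceil$ for large $C$ and $r=\lceil v^{-1+\eps/2}\rceil$. By (G), the normalized sums in (D2) and (L) are at most $\sum_{h\ge m}b_h+Cru^{-2p}/v$. Since $u^{-2p}=v^{2p/\alpha+o(1)}$, the last term tends to $0$ if $p>\alpha(1-\eps/4)$.

Let $\epsilon(u,s)$ be the sum of the absolute values of the left-hand sides of the four bias conditions. It does not depend on $n$ otherwise. The convergence of the means in Lemmas \ref{lem:fidi}(ii) and \ref{lem:hill} needs Lemma \ref{lem:small} only with $K=0$. It thus uses only (RV), (D2), $u\to\infty$ and $r\ge s\to\infty$. Taking $r=\lceil v^{-1/2}\rceil$, we see that $\epsilon(u,s)\to0$ whenever $u,s\to\infty$ with $s\le P\{\|X_0\|>u\}^{-1/2}$. For $s_n=\lceil\log n\rceil$ it follows that
\[
\epsilon_n:=\sup\big\{\epsilon(u,s_n):P\{\|X_0\|>u\}\le n^{-1/2}\big\}\to0 .
\]
By regular variation, we can choose $u_n$ such that $k_n\to\infty$, $k_n\le\sqrt n$ and $k_n\epsilon_n^2\to0$. \qed

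\subsection{Proof of Theorem \ref{th:eff}}

(i) First let $\zeta=0$. Let $G$ be a bounded Lipschitz function of $(x_t)_{|t|\le m}$ that vanishes if $\max_{|t|\le m}\|x_t\|\le\delta$. For $\eps<\delta$, the events $\Omega_j=\{\max_{|t|\le m}\|V_t^j\|>\eps u\}$ are independent, and $\sum_jP(\Omega_j)\le(2m+1)(\eps u)^{-\alpha}EN_0$. So two of them occur with probability $O(u^{-2\alpha})$. If none occurs, then $G(X^\circ/u)=0$. If only $\Omega_j$ occurs, then $\|X^\circ_t-V_t^j\|\le2\eps u$ for $|t|\le m$. In that case both $G(X^\circ/u)$ and $G(V^j/u)$ vanish unless $\max_{|t|\le m}\|V^j_t\|>\delta u$. Hence
\[
\limsup_{u\to\infty}u^\alpha\Big|EG(X^\circ/u)-\sum_jEG(V^j/u)\Big|\le C\eps\delta^{-\alpha}.
\]
Letting $\eps\downarrow0$ and using dominated convergence, we obtain
\[
u^\alpha EG(X^\circ/u)\to\sum_j\int_0^\infty EG(yB^jQ)\,\alpha y^{-\alpha-1}dy .
\]
By \eqref{eq:nu}, $X^\circ$ is regularly varying with spectral law $\mu$, and $P\{\|X_0^\circ\|>u\}\sim u^{-\alpha}/\vartheta$.

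Under $P_{n,\zeta}$ with $n$ fixed, shocks with $R_j\le u_n$ play no role in this argument. By \eqref{eq:Qmom}, it therefore applies with index $\alpha_n>\alpha/2$ and the tilted law of $Q$. It gives
\[
\mu^{n,\zeta}(f)=\frac{E\big[(1+g(Q)/\sqrt k)\sum_h\|Q_h\|^{\alpha_n}f(Q^{(h)})\big]}{E\big[(1+g(Q)/\sqrt k)\sum_h\|Q_h\|^{\alpha_n}\big]} .
\]
Lemma \ref{lem:env} and \eqref{eq:Qmom} permit differentiation under the expectations. Thus, by \eqref{eq:proj} for $\psi^*$,
\[
\sqrt k(\mu^{n,\zeta}(f)-\mu(f))\to\vartheta E\big[g(Q)N_0(\xi_Q(f)-\mu(f))\big]+\alpha b\,d_0(f)=\langle\psi^*(f),\zeta\rangle .
\]

(ii) Let $\mathcal J_n$ be the set of integers within distance $s+\sqrt n$ of $\{1,\dots,n\}$. For large $n$, $P_{n,\zeta}\{\log R_j\ge y\}\le\exp(-\alpha y/2)$. So under each $P_{n,\zeta}$, with probability tending to $1$, the sample equals a fixed function of the shocks indexed by $\mathcal J_n$. It therefore suffices to prove the bounds, first for bounded loss functions, when these shocks are observed.

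Put $\zeta_{n,j}=\I{R_j>u}\zeta(R_j/u,Q^j)$. Since $|\mathcal J_n|u^{-\alpha}/k\to\vartheta$, a Taylor expansion shows that the log-likelihood ratio equals
\[
\frac1{\sqrt k}\sum_{j\in\mathcal J_n}\zeta_{n,j}-\frac1{2k}\sum_{j\in\mathcal J_n}\I{R_j>u}\big(g(Q^j)^2+b^2\big)+o_P(1)
=\frac1{\sqrt k}\sum_{j=1}^n\zeta_{n,j}-\frac12\langle\zeta,\zeta\rangle+o_P(1)
\]
under $P_{n,0}$. By Lindeberg's theorem, the fidis of the normalized sums converge to those of $(\G(\zeta))_{\zeta\in\mathcal H}$. The experiments are thus locally asymptotically normal.

For such experiments and a parameter with derivative $\langle\psi,\cdot\rangle$, where $\psi$ lies in the closure of $\mathcal H$, Theorems 3.11.2 and 3.11.5 of \cite{VW} state the following. Every regular limit law has the convolution factor $\mathcal N(0,\langle\psi,\psi\rangle)$, and the local minimax risk for a subconvex loss is at least the risk of this normal law. By (i) we may take $\psi=\psi^*(f)$, since $E[N_0(\xi_Q(f)-\mu(f))]=0$. Use the loss $y^2\wedge L$ and let $L\to\infty$.

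(iii) Consider the sequence $(X_t^\circ,R_t,Q^t)_{t\in\Z}$. Outside an event of probability $O(\exp(-\alpha l/2))$, its values for $t\le0$ are computed from the shocks $j\le l/2$, and those for $t>l$ from the shocks $j>l/2$. So it is geometrically $\beta$-mixing, and it satisfies (S) with the choices made in the proof of Proposition \ref{pr:G}.

Condition \eqref{eq:mom} persists if $p$ is increased. For either function $g$ in it, $g(X_t^\circ/u)\le\sum_jg(V^j_t/u)$. By independence of the shocks,
\[
E[g(X^\circ_0/u)g(X^\circ_h/u)]\le u^{-\alpha}\int_0^\infty E\sum_jg(yQ_j)g(yQ_{j+h})\,\alpha y^{-\alpha-1}dy+Cu^{-2p}\big(E[(2\log R+1)R^p]\big)^2 .
\]
The integrals are summable over $h$ by \eqref{eq:mom}, so (G) holds.

By the proofs of Theorems \ref{th:known} and \ref{th:main}, in particular \eqref{eq:alpha}, we have $\sqrt k(\hat\mu_n^*(f)-\mu(f))=Z_n(G^*)+o_P(1)$ under $P_{n,0}$. Here
\[
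G^*=w\,(\xi(f)-\mu(f))+\alpha\vartheta^{-1}d_0(f)\,\omega_0(1-\alpha\phi_0),\qquad\overline{G^*}=\psi^*(f).
\]
We need the joint limit of $Z_n(G^*)$ and the log-likelihood ratio.

First let $G$ be admissible and let $\zeta$ be any bounded function of $(R,Q)$. Put $D_t=G(W_{n,t})+\zeta_{n,t}$. Since $\|X_t^\circ\|\ge R_t$, we have $|D_t|\le Ce_t$, and $D_t$ vanishes if $M(W_{n,t})\le1$. Given $R_0>u$, the pair $(R_0/u,Q^0)$ is distributed as $(R,Q)$, and $(X_h^\circ-R_0Q_h^0)/u\to0$ in probability for each $h$. Hence
\[
v^{-1}E[\zeta_{n,0}H(W_{n,h})]\to\vartheta E[\zeta H(RB^hQ)]
\]
for the function $H$ in \eqref{eq:H}. By \eqref{eq:H} and $\vartheta E[(G-H)^2(RB^hQ)]\le\nu((G-H)^2)$, the same holds for $G$. Also, $v^{-1}E[\zeta_{n,0}\zeta_{n,h}]\to\langle\zeta,\zeta\rangle\I{h=0}$. Lemma \ref{lem:block}(ii) and the proof of Lemma \ref{lem:fidi}(i) now give $Z_n(D)\to\G(\bar G+\zeta)$.

This extends to multiples of $G^*$ and to $\zeta\in\mathcal H$ by truncating the logarithms. For $\phi_0$ this was done in Lemma \ref{lem:hill}, and for the independent variables $\zeta_{n,t}$ Chebyshev's inequality suffices. By the Cram\'er--Wold device, $Z_n(G^*)$ and the log-likelihood ratio are jointly asymptotically normal with covariance $\langle\psi^*(f),\zeta\rangle$. By Le Cam's third lemma,
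\[
\sqrt k(\hat\mu_n^*(f)-\mu(f))\to\mathcal N\big(\langle\psi^*(f),\zeta\rangle,V^*(f)\big)\qquad\text{under }P_{n,\zeta}.
\]
In view of (i), the estimator is regular. \qed

\end{document}
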